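# The Field Size Needed to Match the Service Rate Region of an MDS Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage system with an MDS core keeps $K$ files on systematic nodes and on $C$ coded nodes. We ask how small the field can be if the coded nodes are replaced by $C$ other linear combinations of the files. Every demand that could be served before must still be served, for every choice of the numbers of systematic nodes. For $K,C\ge2$, the answer changes abruptly at $C=K$. If $C<K$, the smallest field has size $\Theta(K)$. If $C\ge K$, the field $\mathbb F_{256}$ always suffices. For sufficiently large $C\ge K$ so does $\mathbb F_9$, and so does $\mathbb F_4$ when $C>K$. If $K\ge3$ and $C$ is at least a sufficiently large constant multiple of $K$, the smallest size is exactly $3$ when $4\mid C$ and $4$ otherwise.

## I. Introduction

A storage system has to cope with requests whose distribution over the files keeps changing. Its *service rate region* is the set of request rates that it can sustain [2], [3]. Replicas serve requests cheaply, but each is tied to one file. Coded nodes can help whichever file is in demand.

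Anderson et al. [1] combine the two. Their systems have any number of systematic nodes for each of $K$ files, together with an *MDS core* of $C$ coded nodes. For $K,C\ge2$, such a core needs a field with more than $\max(K,C)$ elements. This paper asks whether the service it provides needs a large field too. We keep the systematic nodes, change the $C$ coded nodes, and require that no demand be lost. Since replicas are added and removed over time, one core should work for all numbers of replicas. We write $q(K,C)$ for the smallest size of a field over which this is possible.

This is different from asking for long MDS codes over small fields. Our cores need not be MDS, and they may tolerate fewer node failures. Only the service rate region has to be preserved.

Regions of systems with MDS cores were studied for two files in [2] and for three files in [1], and regions of MDS codes in [3]–[5]. The least number of nodes needed to cover a prescribed region is considered in [7]. Kılıç, Ravagnani and Soljanin [8] study the general problem of the least alphabet size for a prescribed set of demands. The closest comparison with MDS performance is by Di Giusto, Ravagnani and Soljanin [9]. For three files and $q\ge11$, they find a non-systematic generator matrix of a maximum-length MDS code whose region contains the systematic one. Their field still grows linearly with the length. Binary simplex codes have large regions [2], but their length is exponential in $K$. To our knowledge, $q(K,C)$ has not been studied.

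We prove the following for $K,C\ge2$, where $C_0$ and $c_0$ are absolute constants.

- If $C<K$, then $\max(C+1,\,K-C+2)\le q(K,C)<2(K+C)$.
- If $C\ge K$, then $q(K,C)\le256$. If also $C\ge C_0$, then $q(K,C)\le9$, and $q(K,C)\le4$ when $C>K$.
- If $K\ge3$ and $C\ge c_0K$, then $q(K,C)=3$ when $4\mid C$ and $q(K,C)=4$ otherwise.

Thus, for large $K$, a core with $K-1$ nodes needs at least $K$ field elements, while a core with one more node needs at most nine.

Sec. II sets up the model, and Sec. III characterizes the cores that can replace an MDS core. Sec. IV treats $C<K$ and Sec. V treats $C\ge K$. The exact values are found in Sec. VI.

## II. Preliminaries

Throughout, $K,C\ge2$. A *core* is a matrix $A\in\mathbb F_q^{K\times C}$, and coded node $j$ stores $\sum_kA_{kj}f_k$. There are also $N_k\ge0$ systematic nodes storing $f_k$, and we write $\mathbf N=(N_1,\dots,N_K)$. Every node has service rate $1$.

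An *$f_k$-repair group* is a set of nodes whose contents span $f_k$. The region $\mathcal S(A,\mathbf N)$ consists of the demands $\boldsymbol\lambda\in\mathbb R^K_{\ge0}$ such that the rates $\lambda_k$ can be split among the respective repair groups with load at most $1$ on every node. Using only minimal repair groups gives the same region.

We write $A_{H,Z}$ for the block with rows $H\subseteq[K]$ and columns $Z\subseteq[C]$, and $\operatorname{wt}$ for Hamming weight.

The core is *MDS* if all its square blocks are nonsingular. In that case, a minimal $f_k$-repair group is either a systematic $f_k$ node or a group of *type $H$*, where $k\in H\subseteq[K]$ and $|H|\le C$. A group of type $H$ consists of any $|H|$ coded nodes and one systematic node for each file outside $H$. All $K\times C$ MDS cores therefore give the same region $\mathcal S_{\rm MDS}(\mathbf N)$. Cauchy matrices are MDS cores and exist whenever $q\ge K+C$.

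We call $A$ a *substitute* if
$$\mathcal S(A,\mathbf N)\supseteq\mathcal S_{\rm MDS}(\mathbf N)\quad\text{for every }\mathbf N.$$
So $q(K,C)$ is the least $q$ for which a $K\times C$ substitute over $\mathbb F_q$ exists.

**Example 1.** Store the $C=2^{K-1}$ combinations $f_1\pm f_2\pm\dots\pm f_K$ over $\mathbb F_3$. Theorem 1 and Lemma 4(i) below show that this core is a substitute. For each $k$, its nodes split into pairs that recover $f_k$, so the system can serve total demand $\sum_kN_k+C/2$.

An MDS core serves total demand at most $\sum_kN_k+C/K$, since each repair group contains a systematic node or $K$ coded nodes. For $K\ge3$, the ternary core thus has a strictly larger region for every $\mathbf N$.

Our lower bounds use the hyperplane bound of Kazemi, Kurz and Soljanin [6]. Let $x\in\mathbb F_q^K$ be a row vector with support $H$. A repair group for a file in $H$ must contain a node whose coefficient vector is not orthogonal to $x$. Hence every $\boldsymbol\lambda\in\mathcal S(A,\mathbf N)$ satisfies
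$$\sum_{k\in H}\lambda_k\le\sum_{k\in H}N_k+\operatorname{wt}(xA).\tag{1}$$

## III. Substitutes for an MDS Core

We first remove $\mathbf N$ from the problem. For $k\in H$, call $Z\subseteq[C]$ an *$(H,k)$-set* if the coded nodes in $Z$, together with the files outside $H$, span $f_k$. Let $\nu_A(H,k)$ be the largest total weight that can be placed on $(H,k)$-sets with load at most $1$ on each coded node. For cores placed side by side,
$$\nu_{[A\,|\,A']}(H,k)\ge\nu_A(H,k)+\nu_{A'}(H,k).\tag{2}$$

**Theorem 1.** *A core $A$ is a substitute if and only if $\nu_A(H,k)\ge C/|H|$ whenever $k\in H\subseteq[K]$ and $|H|\le C$.*

*Proof.* Suppose $A$ is a substitute. Take $N_i=0$ for $i\in H$ and $N_i=C$ otherwise. By using all groups of type $H$ equally, the MDS system serves $f_k$ at rate $C/|H|$. The system with core $A$ must do so as well, and the coded part of each of its $f_k$-repair groups is an $(H,k)$-set.

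Conversely, assume the inequalities. Fix $\mathbf N$ and a feasible splitting of a demand among minimal repair groups of the MDS system. Leave unchanged the requests served by a single systematic node.

Suppose rate $\alpha$ of requests for $f_k$ goes to a group of type $H$. Keep the systematic nodes of that group, and replace its coded part by $(H,k)$-sets, in proportion to weights attaining $\nu_A(H,k)$. This puts load at most $\alpha|H|/C$ on each coded node. The quantities $\alpha|H|$ sum to the total load on the MDS core, which is at most $C$. So every coded node has load at most $1$, and the systematic loads have not changed. ∎

**Corollary 1.** *A core with $K\le C$ is a substitute if*
$$\operatorname{rank}A_{H,Z}\ge|H||Z|/C\quad\text{for all }H,Z.\tag{3}$$

*Proof.* Fix a nonempty $H$. By Edmonds' theorem [10], the convex hull of the indicator vectors of independent column sets of $A_{H,[C]}$ is
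$$\Big\{u\in\mathbb R^C_{\ge0}:\ \sum_{j\in Z}u_j\le\operatorname{rank}A_{H,Z}\text{ for all }Z\Big\}.$$
By (3), it contains the constant vector with entries $|H|/C$. That vector has sum $|H|$, so it is a convex combination of indicators of independent sets of size $|H|$. These are $(H,k)$-sets for every $k\in H$. Multiply the coefficients by $C/|H|$ and apply Theorem 1. ∎

In an MDS core, each block has rank $\min(|H|,|Z|)$. The weaker bound (3) is the one that Lokam [11] proved for Hadamard matrices over the reals. We will need it over fixed finite fields, with no divisibility condition on $C$.

## IV. Fewer Coded Nodes than Files

When $C<K$, a large field is necessary even if the numbers of replicas are known in advance.

**Theorem 2.** *Let $2\le C<K$. Suppose that $A\in\mathbb F_q^{K\times C}$ satisfies $\mathcal S(A,\mathbf N)\supseteq\mathcal S_{\rm MDS}(\mathbf N)$ for some $\mathbf N$ with all $N_k\ge1$. Then $q\ge\max(C+1,\,K-C+2)$. In particular,*
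$$\frac{K+3}2\le\max(C+1,\,K-C+2)\le q(K,C)<2(K+C).$$

*Proof.* Let $x$ have support $H$ of size $h$, where $1\le h\le C$. In the MDS system, let each file $f_k$ with $k\in H$ receive rate $N_k$ from its own systematic nodes. Consider the coded nodes together with one systematic node for each file outside $H$. Any $K$ of these $K-h+C$ nodes recover every file. Using all $K$-subsets equally serves a file in $H$ at an additional rate $(K-h+C)/K$. By (1),
$$\operatorname{wt}(xA)\ge1+\frac{C-h}K.$$

Thus any $C$ rows of $A$ are independent, and no $C-1$ rows span a vector of weight one. The rows of $A$ and the vector $(1,0,\dots,0)$ are therefore $K+1$ vectors in $\mathbb F_q^C$, any $C$ of which are independent. They define a $[K+1,C]$ MDS code.

An $[n,k]$ MDS code with $2\le k\le n-2$ has $q\ge\max(k+1,\,n-k+1)$ [13, Ch. 11]. This gives the lower bound. For the upper bound, use a Cauchy matrix over the smallest field of characteristic two with at least $K+C$ elements. ∎

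## V. At Least as Many Coded Nodes as Files

**Theorem 3.** *If $2\le K\le C$, there is a $K\times C$ substitute over $\mathbb F_{256}$. There is an absolute constant $C_0$ such that, if also $C\ge C_0$, there is one over $\mathbb F_9$ and, when $K<C$, one over $\mathbb F_4$.*

In this section, write $n=C$. Call an $h\times z$ block *deficient* if it violates (3), that is, if its rank is at most
$$d=\lceil hz/n\rceil-1.$$
Call the pair $(h,z)$, and any block of that size, *interior* if
$$3\le h,z\le n-3,\qquad hz>n,\qquad(n-h)(n-z)>n.$$
Interior blocks will be handled by a union bound. The first lemma deals with the others.

**Lemma 1.** *Let $A$ have $n$ columns, linearly independent rows, and no zero entry. Assume the following.*

- **(P1)** *No two rows are proportional on more than $n/2$ columns, and no two columns are proportional on more than $n/2$ rows.*
- **(P2)** *If $\operatorname{wt}(xA)=1$, then $\operatorname{wt}(x)=n$. If $\operatorname{wt}(xA)=2$, then $\operatorname{wt}(x)\ge n/2$.*
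- **(P3)** *No nonzero vector of weight less than $n/2$ is orthogonal to $n-2$ rows of $A$.*

*Then every deficient block is interior.*

*Proof.* Let $A_{H,Z}$ be a deficient $h\times z$ block. Blocks with $h=n$ or $z=n$ have full rank, so $h,z<n$. The entries are nonzero, so $hz>n$.

Consider the space of vectors $x$ supported in $H$ for which $xA$ vanishes on $Z$. The map $x\mapsto xA$ embeds it in the space of vectors supported outside $Z$. By (P2), the map is not onto. Hence the block has rank at least $h+z-n+1$. Since
$$\frac{hz}n=h+z-n+\frac{(n-h)(n-z)}n,\tag{4}$$
we get $(n-h)(n-z)>n$. It follows that $2\le h,z\le n-2$.

If $h=2$, then $z>n/2$ and the rank is one, contrary to (P1). The case $z=2$ is symmetric. If $z=n-2$, then $h<n/2$ and the rows of the block are dependent, contrary to (P2). If $h=n-2$, then $z<n/2$ and its columns are dependent, contrary to (P3). ∎

The next lemma is a standard estimate obtained by exposing one row at a time. To apply it, we use an observation of Odlyzko [14]. The vectors of a $j$-dimensional subspace are determined by some $j$ coordinates, so at most $s^j$ of them have all their entries in a given set of size $s$.

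**Lemma 2.** *Let $s\ge3$. Suppose the rows of a random $h\times z$ matrix are drawn independently, and each lies in any fixed subspace of codimension $c$ with probability at most $\rho s^{-c}$. For $0\le d<\min(h,z)$, the rank is at most $d$ with probability at most $2\rho^{h-d}s^{-(h-d)(z-d)}$.*

*Proof.* If the rank is at most $d$, then at least $h-d$ rows lie in the span of their predecessors. Among the first $h-d$ such rows, let $m_i$ be the number whose predecessors have rank $d-i$. The tuple $(m_0,\dots,m_d)$ determines the positions of these rows, so it occurs with probability at most $\prod_i(\rho s^{-(z-d+i)})^{m_i}$. The sum over all tuples is at most
$$\rho^{h-d}s^{-(h-d)(z-d)}\prod_{i\ge1}(1-s^{-i})^{-1}.$$
Finally, $\prod_{i\ge1}(1-s^{-i})\ge1-\sum_{i\ge1}s^{-i}\ge1/2$. ∎

**Lemma 3.** *Define*
$$\Sigma_s(n)=\sum_{(h,z)\ \rm interior}\binom nh\binom nz s^{-(h-d)(z-d)}.$$
*Then $\Sigma_3(n)\to0$ as $n\to\infty$, and $\Sigma_{16}(n)<10^{-4}$ for $n\ge129$.*

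*Proof.* Let $a\le b$ be the numbers $\min(h,n-h)$ and $\min(z,n-z)$ in increasing order, and let $E=(h-d)(z-d)$. The factors of $E$ are positive integers, with $h-d>h(n-z)/n$ and $z-d>z(n-h)/n$.

If $h$ and $z$ are on the same side of $n/2$, then $ab>n$ and $E\ge ab(n-a)(n-b)/n^2$. Otherwise, one factor is at least $\max(1,ab/n)$ and the other is at least $(n-a)(n-b)/n$. In both cases, with $\beta=b/n\le1/2$,
$$E\ge(n-a)\max(1,a\beta)(1-\beta).$$
Since $a\ge3$, we have $\max(1,a\beta)(1-\beta)\ge2/3$. Therefore
$$E\ge\tfrac23(n-a)\qquad\text{and also}\qquad E\ge a^2/4.$$

Let $s=3$. A term with $a\le n^{2/3}$ is at most $2^{n+o(n)}3^{-2n/3}$, and $3^{2/3}>2$. Any other term is at most $4^n3^{-n^{4/3}/4}$. There are at most $n^2$ terms, so the sum tends to zero.

Let $s=16$ and $n\ge129$. Then $E\ge5n/9$, by the first bound if $a\le n/6$ and by the second otherwise. Hence $\Sigma_{16}(n)\le n^2\,2^{-2n/9}<10^{-4}$. ∎

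*Proof of Theorem 3.* Condition (3) survives the deletion of rows. By Corollary 1, it suffices to establish it with $K=n$ over $\mathbb F_{256}$ and $\mathbb F_9$, and with $K=n-1$ over $\mathbb F_4$. Over $\mathbb F_{256}$, a Cauchy matrix settles $n\le128$.

***Case 1*** *($K=n$ and $q=s^2$, where $s\in\{3,16\}$):* Here (P2) requires that $A^{-1}$, like $A$, have no zero entry. We obtain both properties by shifting a random matrix off the subfield $\mathbb F_s$.

First let $B$ be uniform among the $n\times n$ matrices over $\mathbb F_s$ whose row and column sums all equal $1$. Any $(n-1)\times(n-1)$ block can be chosen freely and determines the rest. Its entries are therefore independent and uniform.

Let $V$ be the space of zero-sum vectors and $\mathbf 1$ the all-one vector. Then $B-I$ is a uniform linear map from $\mathbb F_s^n/\langle\mathbf1\rangle$ to $V$. So $B$ acts as the identity on $\mathbb F_s^n/V$ and on $V\cap\langle\mathbf1\rangle$, and it induces a uniform endomorphism of $V/(V\cap\langle\mathbf1\rangle)$. It is invertible with probability at least $\prod_{i\ge1}(1-s^{-i})\ge1/2$.

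Now condition on $B$ being invertible, which at most doubles any probability. Then $B$ is uniform on a group, so $B^{-1}$ has the same distribution. Fix $\omega\in\mathbb F_{s^2}\setminus\mathbb F_s$, let $J$ be the all-one matrix, and set $A=B+\omega J$. Since $BJ=JB=J$ and $J^2=nJ$,
$$A^{-1}=B^{-1}+\omega'J,\qquad\omega'=-\frac{\omega}{1+n\omega}.$$
Here $1+n\omega\ne0$, and $\omega'\notin\mathbb F_s$ because $1/\omega'=-1/\omega-n$. Neither $A$ nor $A^{-1}$ has a zero entry.

Fix two rows of $A$ and a ratio. If the rows have that ratio in more than $n/2$ columns, they have it in at least half of the first $n-1$ columns. Before conditioning, these $n-1$ events are independent, each with probability at most $1/s$. Apply Hoeffding's inequality, and argue in the same way for columns and for $A^{-1}$. The probability that (P1) fails for $A$ or $A^{-1}$ is then at most
$$4n^2s^2\exp\!\big(-2(n-1)(1/2-1/s)^2\big).\tag{5}$$

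If $xA$ has weight one or two, then $x$ is a combination of one or two rows of $A^{-1}$. So (P1) for $A^{-1}$ and the absence of zero entries give (P2) for $A$. The same argument for columns gives (P3).

By Lemma 2 with $\rho=1$, applied before conditioning, an interior block is deficient with probability at most $4\Sigma_s(n)$ in total. By Lemma 3, the sum of this and (5) is less than $1$ for $s=16$ and $n\ge129$, and for $s=3$ and all large $n$. Lemma 1 now gives a matrix satisfying (3).

***Case 2*** *($K=n-1$ and $q=4$):* Let $\Omega$ be the set of vectors in $\mathbb F_4^n$ with zero sum and no zero entry. Draw the rows of $A$ independently and uniformly from $\Omega$.

A sum of $m$ independent uniform nonzero elements of $\mathbb F_4$ is zero with probability $\frac14(1+3(-\frac13)^m)$. It takes each nonzero value with probability $\frac14(1-(-\frac13)^m)$. For $n\ge3$, this has three consequences.

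1. We have $|\Omega|\ge3^n/5$.
2. For $m\ge3$, each value of the sum has probability at most $7/27$.
3. For $w\ge1$, a row shows a given pattern on $n-w$ given coordinates with probability at most $\rho_w3^{-(n-w)}$, where $\rho_w=(1+3^{1-w})/(1-3^{1-n})$.

The rows are linearly dependent with probability at most $\sum_{i=0}^{n-2}3^i/|\Omega|\le5/6$. We show that the remaining bad events have total probability $o(1)$.

*Interior blocks.* By (4), an interior pair has $h-d\le w$, where $w=n-z$. The numbers $\rho_w^{\,w}$ are bounded by an absolute constant. By Lemma 2, some interior block is deficient with probability $O(\Sigma_3(n))=o(1)$.

*(P1).* The joint law of two rows is at most $25$ times the law with independent uniform nonzero entries. Under that law, a given ratio occurs in each column with probability $1/3$. Two columns have a given ratio in each row independently, with probability at most $1/3+o(1)$. Hoeffding's inequality and a union bound over $O(n^2)$ choices handle both situations.

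*(P2).* The vector $xA$ has zero sum, so it never has weight one. Fix $x$ of weight $m\ge1$ and a vector $v$ of weight two. Then $xA$ is a sum of $m$ independent uniform elements of $\Omega$. If $m\le2$, it equals $v$ with probability at most $5\cdot3^{-n}$. If $m\ge3$, conditioning on all but three summands gives the bound $125(7/27)^n$.

There are $O(n^2)$ vectors of weight at most two, and at most $(2\sqrt3)^n$ vectors of weight less than $n/2$. Since $2\sqrt3\cdot7/27<0.9$, the union bound is $o(1)$.

*(P3).* Fix a vector of weight $m$, where $1\le m<n/2$. A row is orthogonal to it with probability at most $1/3+o(1)$ if $m\le2$, and at most $7/27+o(1)$ otherwise, uniformly in $m$. There are $n-1$ choices of $n-2$ rows. The counts used for (P2) again give a total of $o(1)$.

For large $n$, Lemma 1 shows that (3) holds with positive probability. ∎

Taking $\mathbf N=(1,\dots,1)$ in Theorems 2 and 3 gives a threshold at rate $1/2$ for ordinary systematic codes.

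**Corollary 2.** *Let $K\ge2$ and $N\ge K+2$. If $N\ge2K$, some systematic linear $[N,K]$ code over $\mathbb F_{256}$ serves every demand that a systematic $[N,K]$ MDS code serves. If $N<2K$, every systematic linear $[N,K]$ code with this property has $q\ge(K+3)/2$.*

## VI. Ternary Cores

We now determine the exact field size when $C/K$ is large. A *partial Hadamard matrix* is a matrix with entries $\pm1$ whose rows are orthogonal over the reals.

**Theorem 4.** *Let $K,C\ge2$.*

1. *No substitute is binary, and every ternary substitute is a partial Hadamard matrix.*
2. *If $C$ is divisible by a power of two that is at least $K$, then $q(K,C)=3$.*
3. *There is an absolute constant $c_0$ such that, for $K\ge3$ and $C\ge c_0K$,*
$$q(K,C)=\begin{cases}3,&4\mid C,\\4,&\text{otherwise.}\end{cases}$$

The constructions use *Walsh cores*. Given distinct $v_1,\dots,v_K\in\mathbb F_2^m$, let $M=2^m$. The Walsh core $W$ is the $K\times M$ matrix over $\mathbb F_3$ with entries $\chi_i(g)=(-1)^{v_i\cdot g}$, where $g\in\mathbb F_2^m$.

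For $k\in H$, put $r=|H|-1$. Let $T$ be the number of ordered triples of distinct $i,j,l\in H\setminus\{k\}$ with $v_i+v_j+v_l=v_k$. Call $(H,k)$ *scattered* in $W$ if $r\ge2$ and $T\le r(r-1)/2$.

**Lemma 4.** *Let $W$ be a Walsh core, $k\in H$ and $h=|H|$.*

*(i) We have $\nu_W(H,k)\ge M/h$.*

*(ii) If $(H,k)$ is scattered, then $\nu_W(H,k)\ge(1+\frac1{256})M/h$.*

*Proof.* Identify $y\in\mathbb F_3^M$ with the element $\sum_gy_g[g]$ of the group algebra of $\mathbb F_2^m$. Then $\chi_i(y):=(Wy)_i$ is multiplicative in $y$. Say that $y$ *isolates $k$ in $H$* if $\chi_k(y)\ne0$ and $\chi_i(y)=0$ for all other $i\in H$. The support of such an element is an $(H,k)$-set, and so is every translate of the support.

Let $\sigma$ be the least weight of an isolating element. Giving weight $1/\sigma$ to each of the $M$ translates shows that $\nu_W(H,k)\ge M/\sigma$. The rows of $W$ are independent, because $WW^{\mathsf T}=MI$ and $M\neq0$ in $\mathbb F_3$. Hence $\sigma\le h$, which proves (i).

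For (ii), it suffices to show that $\sigma\le h-h/256$. Choose $g_1,\dots,g_c\in\mathbb F_2^m$ independently and uniformly, with $c\ge1$, and put $p=2^{-c}$. Let $X$ count the indices $i\in H\setminus\{k\}$ with $(v_i+v_k)\cdot g_j=0$ for all $j$. The element
$$y_0=\prod_{j=1}^c\big(1+\chi_k(g_j)[g_j]\big)$$
has weight at most $1/p$. For $i\in H$, the value $\chi_i(y_0)$ is nonzero exactly when $i$ is $k$ or one of these $X$ indices. Multiplying $y_0$ by an element of weight at most $1+X$ that isolates $k$ among them gives $\sigma\le(1+X)/p$. If we write the least possible value of $X$ as $rp-t$, then
$$\sigma\le r+(1-t)/p.\tag{6}$$

The indicators that sum to $X$ are pairwise independent. Three of them are independent unless their vectors $v_i+v_k$ sum to zero. So $Y=X-rp$ has mean zero and
$$\mathbb EY^2=rp(1-p),\qquad\mathbb EY^3=rp(1-p)(1-2p)+Tp^2(1-p).$$
In particular, $t>0$. Since $Y\ge-t$, we have $\mathbb E[(Y+t)(Y-\mathbb E[Y^2]/t)^2]\ge0$. Expanding this and using $T\le r(r-1)/2$ gives
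$$t\Big(t+1-2p+\frac{(r-1)p}2\Big)\ge rp(1-p).\tag{7}$$

***Case 1*** *($2\le r<16$):* Take $p=1/2$. If $t\le1/2$, the left side of (7) is at most $(r+1)/8<r/4$. So $t>1/2$, and (6) gives $\sigma<h$. Thus $\sigma\le h-1\le h-h/256$.

***Case 2*** *($r\ge16$):* Choose $p\le1/2$ with $8\le rp<16$. If $t\le9/8-p$, then $t\le\frac54(1-p)$, and the left side of (7) is at most
$$\tfrac54(1-p)\big(\tfrac{17}8+\tfrac{rp}2\big)<rp(1-p).$$
So $t>9/8-p$, and (6) gives $\sigma<h-\frac1{8p}<h-\frac r{128}\le h-\frac h{256}$. ∎

*Proof of Theorem 4.* Apply (1) to the demand used in the first part of the proof of Theorem 1. Every substitute satisfies
$$\operatorname{wt}(x)\operatorname{wt}(xA)\ge C\qquad\text{for }1\le\operatorname{wt}(x)\le C,$$
which has the form of the Donoho–Stark uncertainty principle [12]. Vectors $x$ of weight one show that $A$ has no zero entry. Over $\mathbb F_2$, two rows would then sum to zero, which is impossible.

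Over $\mathbb F_3$, the sum and the difference of two rows have weights that add up to $C$, and each weight is at least $C/2$. So the rows agree in exactly half of their entries. This proves part 1.

Part 2 follows from Lemma 4(i), (2) and Theorem 1, by placing copies of a Walsh core side by side.

For part 3, recall that a partial Hadamard matrix with at least three rows has a number of columns divisible by $4$. If $4\nmid C$, part 1 and Theorem 3 therefore give $q(K,C)=4$, provided $c_0\ge\max(2,C_0)$. It remains to construct a ternary substitute when $4\mid C$. Let $\kappa$ be a large absolute constant, and let $M$ be the power of two with $\kappa K\le M<2\kappa K$.

**Step 1: Find $96$ Walsh cores such that every pair $(H,k)$ with $|H|\ge3$ is scattered in at least one of them.**

Choose distinct $v_1,\dots,v_K$ uniformly at random, and fix $(H,k)$ with $r\ge2$. Reveal $v_k$, and then reveal one at a time the vectors $v_i+v_k$ for $i\in H\setminus\{k\}$. Call them $u_1,\dots,u_r$. Let $R_l$ be the number of pairs $i<j<l$ with $u_i+u_j=u_l$. Then $R_l\le r/2$ and $T=6\sum_lR_l$.

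If $(H,k)$ is not scattered, then $\sum_lR_l>r^2/24$. So at least $r/24$ indices $l$ have $R_l\ge r/48$. Given the earlier vectors, at most $(r^2/2)/(r/48)=24r$ values of $u_l$ have this property, and $u_l$ is uniform on at least $M/2$ values. For large $\kappa$, the probability that $(H,k)$ is not scattered is therefore at most
$$2^r(48r/M)^{r/24}\le(r/M)^{r/48}.$$

Take $96$ independent Walsh cores. The probability that some pair is scattered in none of them is at most
$$\sum_{r=2}^{K-1}K\Big(\frac{eK}r\Big)^r\Big(\frac rM\Big)^{2r}\le\sum_{r\ge2}r\Big(\frac e{\kappa^2}\Big)^r<1.$$
Fix a successful choice and place the $96$ cores side by side to form $U$. By Lemma 4 and (2), we have $\nu_U(H,k)\ge96M/|H|$ for every pair, and
$$\nu_U(H,k)\ge\frac{96M+M/256}{|H|}\qquad\text{if }|H|\ge3.\tag{8}$$

**Step 2: Use the surplus in (8) to pay for the remaining columns.**

We use a theorem of de Launey–Gordon and Graham–Shparlinski, as stated in [15, Theorem A]. For fixed $\varepsilon>0$ and all large $K$, a $K\times C'$ partial Hadamard matrix exists whenever $4\mid C'$ and $C'-2(C')^{113/132+\varepsilon}>2K$. Since rows can be deleted, there is an absolute constant $c_1$ such that one exists for every $K$ whenever $4\mid C'$ and $C'\ge c_1K$.

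Write $C=96M\ell+C'$ with $c_1K\le C'<c_1K+96M$. Then $4\mid C'$. If $c_0$ is large enough, $C\ge c_0K$ implies $\ell M/256\ge C'$. Let $A$ consist of $\ell$ copies of $U$ and a $K\times C'$ partial Hadamard matrix $P$, read over $\mathbb F_3$.

If $|H|\ge3$, the copies of $U$ alone give $\nu_A(H,k)\ge C/|H|$, by (8). If $|H|=1$, each column of $P$ is an $(H,k)$-set. If $|H|=2$, pair each column of $P$ in which the two rows agree with one in which they differ. This gives $C'/2$ disjoint $(H,k)$-sets. So $\nu_P(H,k)\ge C'/|H|$ for $|H|\le2$, and (2) again gives $\nu_A(H,k)\ge C/|H|$. By Theorem 1, $A$ is a substitute. ∎

Note that Theorems 3 and 4 also give $q(K,C)=4$ whenever $3\le K<C$, $C\ge C_0$ and $4\nmid C$. For large $C\ge K\ge3$, two ranges are not settled exactly. If $4\mid C$ and $K<C<c_0K$, we know in general only that the value is $3$ or $4$. If $C=K$, we know in general only that it lies between $3$ and $9$, and that the value $3$ requires a Hadamard matrix of order $K$. The constructions in Theorem 3 and in part 3 of Theorem 4 are probabilistic, and we have not tried to make $C_0$ or $c_0$ small.
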